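# Runtime Analysis of the Flip Probability in Contiguous Hypermutation: A Threshold at 1/2 for MOEA/D without Solution Exchange on COCZ

Claude

*Autonomous unpublished manuscript*

## Abstract

A somatic contiguous hypermutation (CHM) selects a region of a bit string and flips each bit in it with probability $r$. For $r=1$, Huang and Zhou (2020) showed that MOEA/D with constantly many Tchebycheff subproblems covers the Pareto front of COCZ (OneMinMax) in expected runtime $O(n^2\log n)$. We determine the constants $r$ to which this result extends. We treat both of their operators and keep their fixed reference point. Our lower bounds assume that subproblems do not exchange solutions.

The bound $O(n^2\log n)$ holds for every $r\ge 1/2$. For every constant $0<r<1/2$, any choice of $N$ weight vectors needs expected runtime at least $\exp(n(1-2r)^N/\operatorname{polylog} n)$ from random initialization. For $N\ge2$, geometrically spaced weights achieve $\operatorname{poly}(n,N)\exp(O(n(1-2r)^N))$. Hence $(1+o(1))\ln n/\ln\frac1{1-2r}$ subproblems are necessary and sufficient for polynomial expected runtime. With $2\le N\le n^{1/3-\varepsilon}$ evenly distributed weights, the exponent is $n/N^2$ up to polylogarithmic factors.

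## Introduction

Artificial immune systems use mutations that change many bits at once. CHM operators confine these changes to a random contiguous region, in which each bit flips with probability $r$. Runtime analyses usually set $r=1$. This simplifies the analysis, but it leaves each solution with only $O(n^2)$ possible offspring. With $0<r<1$, every string can be reached in one step.

Jansen and Zarges (2011) analyzed several CHM operators on single-objective problems. Huang and Zhou (2020) placed two of them in the decomposition-based framework MOEA/D (Zhang and Li 2007). They defined the operators for all $r$ and proved, for $r=1$, that $O(1)$ subproblems suffice to solve five benchmarks in expected runtime $O(n^2\log n)$. Corus, Oliveto, and Yazdani (2025) designed a CHM variant that hill-climbs faster and also analyzed it in MOEA/D. Dang, Opris, and Sudholt (2024) proved an exponential lower bound for GSEMO with hypermutation, for any $r$, on a problem constructed to require crossover.

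The simplest of these benchmarks, COCZ, has also been studied for MOEA/D with standard bit mutation (SBM). Li et al. (2016) obtained $O(n^2\log n)$ with $n+1$ subproblems. Doerr et al. (2026) showed that this is tight without solution exchange and becomes $\Theta(n^2)$ with it. They also note that earlier analyses make no use of exchange. For fewer subproblems and no exchange, Doerr, Krejca, and Weeks (2024) proved a superpolynomial lower bound, which is the closest predecessor of ours. It applies to runs that start at the subproblem optima. This restriction matters, because the front may be collected on the way to those optima. The upper bounds of Zhang et al. (2026) and Tu, Zheng, and Doerr (2026) exploit this effect.

This paper determines how far the COCZ result of Huang and Zhou extends in $r$. We fix the reference point at $(n,n)$. Lower bounds are for the algorithm without exchange, and they cover the whole run from random initialization.

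- For constant $r\ge1/2$, the bound $O(n^2\log n)$ remains valid (Theorem 1).
- For constant $0<r<1/2$, the best choice of $N\ge2$ weight vectors gives an expected runtime exponential in $n(1-2r)^N$, up to polylogarithmic factors in the exponent and a polynomial prefactor (Theorem 2). Thus constantly many subproblems need time $\exp(n^{1-o(1)})$, while logarithmically many achieve $O(n^2\log^2n)$.
- For such $r$, the customary evenly distributed weights give the exponent $n/N^2$, up to polylogarithmic factors, for $2\le N\le n^{1/3-\varepsilon}$ (Theorem 3).
- For such $r$ and the two extreme weights alone, the runtime is $e^{\Omega(n)}$ with probability $1-o(1)$ (Theorem 4).

The threshold arises because a mutation multiplies the surplus of 1-bits in its region by $1-2r$ in expectation. For $r<1/2$, a well-mixed string with surplus $d$ therefore produces only surpluses between about $(1-2r)d$ and $d$. To turn this into a lower bound, we must overcome two obstacles. First, the remaining values might be collected during the climb. Second, CHM is not invariant under permutations of the bits, so selection might create unevenly arranged strings with a longer reach. Most of the analysis deals with these two points.

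## Preliminaries

### CHM Operators

Write $[a..b]$ for the integers from $a$ to $b$, and index a string $x\in\{0,1\}^n$ by $[0..n-1]$.

**Definition 1** (CHM1 and CHM2; Jansen and Zarges 2011; Huang and Zhou 2020)**.** *CHM1 draws $p_1,p_2\in[0..n-1]$ and sets $I=[\min\{p_1,p_2\}..\max\{p_1,p_2\}]$. CHM2 draws $p\in[0..n-1]$ and $l\in[0..n]$ and sets $I=\{p,\dots,p+l-1\}\bmod n$. All draws are uniform and independent. Both operators then flip each bit in $I$ independently with probability $r$.*

A *region* is an interval for CHM1 and a cyclic interval for CHM2, possibly empty or full. For both operators, there are at most $2n^2$ regions, each nonempty region is chosen with probability at least $1/(2n^2)$, and each length has probability at most $2/n$. All results below hold for both operators.

Throughout, $r\in(0,1)$ is constant, $n$ is sufficiently large, and $\rho=1-2r$. The positive constants $c,C$, and those in asymptotic notation, may depend on $r$.

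### Analyzed Algorithm

**Definition 2** (COCZ; Li et al. 2016)**.** *The problem is to maximize both components of $(|x|_1,\;n-|x|_1)$, where $|x|_1$ counts the 1-bits of $x$.*

With reference point $(n,n)$, a nonnegative weight vector $\lambda$ with $\lambda_1+\lambda_2=1$ gives the Tchebycheff subproblem
$$\min\ g(x|\lambda)=\max\{\lambda_1(n-|x|_1),\ \lambda_2|x|_1\}.$$

**Algorithm 1** MOEA/D with CHM

*Input:* weights $\lambda^1,\dots,\lambda^N$ and neighbor sets $B_k\ni k$ of size $T$.

1. Draw $x_1,\dots,x_N$ independently and uniformly at random.
2. In each generation, for $k=1,\dots,N$:
   - create $y$ from $x_k$ by CHM;
   - for each $j\in B_k$ with $g(y|\lambda^j)\le g(x_j|\lambda^j)$, set $x_j:=y$;
   - update the archive of nondominated solutions with $y$.

The runtime is the number of evaluations until the archive covers the Pareto front. It makes no difference to our bounds whether the initial solutions are archived. *No exchange* means $T=1$. The *evenly distributed* weights are $(j/H,1-j/H)$ for $j\in[0..H]$, so that $N=H+1$.

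For a set $A$ of positions, let $\sigma_x(A)=\sum_{i\in A}(2x[i]-1)$. The *level* of $x$ is $\sigma(x)=2|x|_1-n$. Covering the front means creating all $n+1$ levels.

As a function of the level, $g$ strictly decreases up to $(\lambda_1-\lambda_2)n$ and strictly increases afterwards. A subproblem thus has one optimal level or two consecutive ones. Its *target* is an optimal level of smallest absolute value.

We need two helper lemmas.

**Lemma 1.** *Flip each bit of $x$ in a set $A$ of $l\ge1$ positions with probability $r$, obtaining $y$. Then $Y=\sigma_y(A)$ has mean $\mu=\rho\sigma_x(A)$, and the following hold.*

*(a) $\Pr(|Y-\mu|\ge u)\le2e^{-u^2/(2l)}$ for $u\ge0$.*

*(b) $\Pr(Y=j)\le C/\sqrt l$ for all $j$. If $l\ge C$, $j\equiv l\pmod 2$ and $|j-\mu|\le\sqrt l$, then $\Pr(Y=j)\ge c/\sqrt l$.*

*(c) If $l\ge C$ and $0\le u\le cl$, then $\Pr(Y\ge\mu+u)$ and $\Pr(Y\le\mu-u)$ are at least $e^{-C(1+u^2/l)}$.*

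*(d) The sequence $\Pr(Y\ge l+2j)$, $j\in\mathbb Z$, is log-concave.*

*Proof.* Part (a) is Hoeffding's inequality (1963). For a sum $X$ of independent Bernoulli variables with variance $V$, the local limit theorem states that $\Pr(X=k)$ differs from the corresponding normal density by $O(1/V)$, uniformly in $k$ (see Pitman 1997). Taking $V=r(1-r)l$ gives (b). Such sums have log-concave distributions, and hence log-concave tails (Keilson and Gerber 1971), which gives (d).

For (c), split $A$ into $k=\lfloor8u^2/l\rfloor+1$ nearly equal parts. By (b), each part exceeds its mean by at least $\frac12\sqrt{l/(2k)}$ with constant probability. If all parts do, the total excess is at least $\sqrt{kl/8}\ge u$. The lower tail is symmetric. □

**Lemma 2.** *Let $y$ be a CHM offspring of $x$, and let $h$ be a level.*

*(a) If $h>\sigma(x)$, then $\Pr(\sigma(y)=h)\ge\Pr(\sigma(y)\ge h)/(n+1)$.*

*(b) If $h<\sigma(x)$, then $\Pr(\sigma(y)=h)\ge\Pr(Y\le h)/(2n^2)$, where $Y$ is the offspring level when the region is the whole string.*

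*Proof.* Decide in advance which bits will flip if they lie in the region. As the region grows by one position, the offspring level changes by at most 2, so it skips no level.

For (a), also fix $p_1$ or $p$. If some value of the remaining parameter gives a level of at least $h$, then some value gives exactly $h$. That value has probability at least $1/(n+1)$. For (b), if $Y\le h$, then some nonempty prefix gives exactly $h$. □

## Analysis of Upper Bounds

We follow the two phases of Huang and Zhou: first the subproblems are solved, and then their optima create the missing levels. In this section $T$ is arbitrary.

**Lemma 3.** *A given subproblem is unsolved after $t$ generations with probability at most $n\exp(-rt/(2n^2))$.*

*Proof.* Let $X\le n$ count the levels strictly better than the current one. This number never increases. If the current level lies below the optimal levels, the string has at least $X$ 0-bits, and flipping any one of them alone decreases $X$. The other side is symmetric. Each generation therefore multiplies the expectation of $X$ by at most $1-r/(2n^2)$. Markov's inequality completes the proof. □

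**Lemma 4.** *Let $u\ge0$. Suppose that for every level $h\ge0$ there is a subproblem whose optimal levels $d$ all satisfy $h\le d$ and $\rho d\le h+u$. Suppose the mirrored condition holds for $h<0$. Then the expected runtime is at most $O(Nn^2\log(nN))\cdot\exp(O(u^2/n))$.*

*Proof.* By Lemma 3, all subproblems are solved within $O(n^2\log(nN))$ expected generations.

Now consider $h\ge0$ and a parent of level $d$ as in the statement. If $d=h$, a copy is created with probability $\Omega(n^{-2})$. Otherwise apply Lemma 2(b). We have $\Pr(Y\le h)\ge e^{-C(1+u^2/n)}$. For $u\le cn$ this is Lemma 1(c), and for larger $u$ it follows from $\Pr(Y=-n)\ge\min\{r,1-r\}^n$. Negative levels are symmetric.

Thus each generation creates any given level with probability at least $q=n^{-2}e^{-O(1+u^2/n)}$. A union bound over the levels shows that $O(q^{-1}\log n)$ further generations suffice in expectation. □

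For $r\ge1/2$ we have $\rho\le0$, so the optimal levels $\pm n$ satisfy Lemma 4 with $u=0$. This extends the known case $r=1$ as follows.

**Theorem 1.** *Let $r\in[1/2,1)$ and $N=O(1)$. If the weights include $(1,0)$ and $(0,1)$, then Algorithm 1 covers the Pareto front of COCZ in expected runtime $O(n^2\log n)$.*

## Analysis of a Single Subproblem

From now on, $0<r<1/2$ and $T=1$. The subproblems then evolve independently, each making one *step* per generation. Set
$$\Lambda=\ln^2n,\qquad \nu=\sqrt{\Lambda n},\qquad v_0=\Lambda^{60}\sqrt n,\qquad L=\lfloor n/\Lambda^{15}\rfloor .$$
We have not optimized the powers of $\Lambda$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the parameters other than $r$. Polynomially many such events hold simultaneously w.o.p. We use Chernoff bounds also for sequential trials whose success probabilities are bounded conditionally on the past.

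A mutation of $x$ into $y$ with region $I$ is *tame* if
$$|\sigma_y(A)-\rho\sigma_x(A)|\le\sqrt{\Lambda|A|}\quad\text{for every region }A\subseteq I.$$
By Hoeffding's inequality, w.o.p. the first $2n^6$ mutations are tame and the initial string has $|\sigma_x(A)|\le\nu$ for all regions $A$. We use these facts without further mention.

The *climber* is the subproblem with weight $(1,0)$. It accepts an offspring exactly when the *gain* $\sigma(y)-\sigma(x)$ is nonnegative. Let $a(x)$ be the probability of this event. By Lemma 3, the climber reaches $1^n$ within $n^3$ steps w.o.p.

A subproblem with target $d\ge v_0$ *lands* if it starts below level $d$ and its first offspring of level at least $d$ has level exactly $d$. Summing Lemma 2(a) over the possible times of this offspring gives
$$\Pr(\text{the subproblem lands})\ge\frac1{2(n+1)}.\tag{1}$$
Up to landing, it coincides with the climber that uses the same random choices. Afterwards it walks on its optimal strings, which have level $d$ or $d+2$. The transition matrix of this walk is symmetric, because the set of flipped bits does not depend on the parent.

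### The Climb Uses Few Accepted Steps

**Definition 3.** *A string $x$ is $v$-regular if $|\sigma_x(U)|\le\Lambda^5v\sqrt{|U|/n}$ for every union $U$ of at most $v^2/n$ regions.*

For such $x$ and $U$,
$$|U|\le2L\quad\Longrightarrow\quad|\sigma_x(U)|\le2v/\Lambda^{5/2}=o(v/\Lambda^2).\tag{2}$$

**Lemma 5.** *Let $\nu\le v\le n$ and $s=s(v):=\lceil\Lambda^4v^2/n\rceil$. The following hold w.o.p.*

*(a) Every string of level at most $v$ held by the climber is $v$-regular.*

*(b) If $s\le n/\Lambda^4$, every such string has $a(x)\ge1/(33s\Lambda)$, and the climber exceeds level $v$ within $s$ accepted steps.*

*(c) If a subproblem with target $v\ge v_0$ lands, it holds only $v$-regular strings during the next $n^6$ steps.*

*Proof.* If $s>n/\Lambda^4$, then $\Lambda^5v\ge n$ and every string is $v$-regular. So assume $s\le n/\Lambda^4$, and set $l=\lfloor n/(s\Lambda)\rfloor\ge\Lambda^3-1$. Call $x$ *typical* if it is $v$-regular and, for every $j\in[1..l]$, at least $n/8$ intervals $I$ of length $j$ have $\sigma_x(I)\le0$.

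A uniformly random string is atypical with probability $e^{-\Omega(s\Lambda)}$. For regularity, apply Hoeffding's inequality to each of at most $(2n^2)^s$ unions. For the second condition, group the intervals of length $j$ by their starting point modulo $j$. Each group consists of at least $s\Lambda-2$ disjoint intervals, whose sums are independently nonpositive with probability at least $1/2$. So at least a quarter of them have nonpositive sum, except with probability $e^{-\Omega(s\Lambda)}$.

Next we count possible ancestries, in the spirit of Witt's family trees (2006). Choose any set of at most $s$ of the first $n^3$ steps, and apply just their bit flips to the initial string. For each fixed choice, the result is uniformly distributed. There are at most $M=(n^3+1)^s=e^{o(s\Lambda)}$ choices. Hence w.o.p. all strings in the resulting family $\mathcal Z$ are typical.

Consider a typical parent $x$. A region with $\sigma_x(I)\le0$ has at least as many 0-bits as 1-bits, so it gives a nonnegative gain with probability at least $1/2$. Therefore
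$$a(x)\ge l\cdot\frac n8\cdot\frac1{2n^2}\cdot\frac12=\frac l{32n}\ge\frac1{33s\Lambda}.$$
Regions shorter than $l/256$ have total probability at most $a(x)/3$. Mutations that are not tame have probability $o(a(x))$. An accepted tame mutation satisfies $2r\sigma_x(I)\le\sqrt{\Lambda|I|}$. So, conditional on acceptance, with probability at least $1/2$ the region satisfies
$$|I|\ge l/256\quad\text{and}\quad2r\sigma_x(I)\le\sqrt{\Lambda|I|}.$$

Fix such a region. Let $\Phi(j)$ be the probability that it gives a gain of at least $2j$, and let $k=\lceil\sqrt{|I|}\rceil\ge\Lambda$. The mean gain is $-2r\sigma_x(I)$, so Lemma 1(c) gives $\Phi(k)\ge e^{-C\Lambda}$. For $j=\lceil k/\Lambda\rceil$, log-concavity yields
$$\Phi(j)\ge\Phi(0)^{1-j/k}\Phi(k)^{j/k}\ge e^{-2C}\Phi(0).$$
Thus an accepted step from a typical parent gains at least $\sqrt l/(8\Lambda)$ with constant probability.

Call an accepted step successful if it gains this much or has an atypical parent. W.o.p., $\Omega(s)$ of the first $s$ accepted steps are successful. Suppose the level after these steps is still at most $v$. Since $v<n$, they all lie within the first $n^3$ steps, so their parents belong to $\mathcal Z$ and are typical. Their total gain is then $\Omega(s\sqrt l/\Lambda)=\Omega(v\sqrt\Lambda)$. This is impossible, since the initial level is at least $-v$. Hence the climber exceeds $v$ within $s$ accepted steps, and all earlier strings lie in $\mathcal Z$. This proves (a) and (b).

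For (c), let $\mathcal E$ be the event of landing within $n^3$ steps, at most $s$ of them accepted. W.o.p., landing implies $\mathcal E$. For every $x$, the probability that $\mathcal E$ holds and the landing string is $x$ is at most $M2^{-n}$. A symmetric transition matrix preserves this pointwise bound at every later step. Summing over the atypical strings and the $n^6$ steps proves (c). □

### Selection Does Not Create Zero-Rich Regions

Define the *depth* of $x$ as $\Delta(x)=\max_J(-\sigma_x(J))$, where $J$ ranges over the regions. A large depth would let an offspring leave the expected range of levels. The next lemma traces a deep region backwards in time. Apart from a constant, an error arises only when the region grows.

**Lemma 6.** *Let $y$ arise from $x$ by a tame mutation with gain at least $-2$. For every region $J$ there is a region $J'\supseteq J$ with*
$$\sigma_x(J')\le\sigma_y(J)+2+\frac1r\sqrt{\Lambda|J'\setminus J|}.$$

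*Proof.* Let $I$ be the mutated region. If $I\cap J=\emptyset$, take $J'=J$. Otherwise $J\cup I$ is a region, and $E=I\setminus J$ consists of at most two disjoint regions. With $\xi=\sqrt{2\Lambda|E|}$, tameness gives $\sigma_y(E)\le\rho\sigma_x(E)+\xi$. All flipped bits lie in $J\cup I$, so
$$\sigma_y(J)\ge\sigma_x(J\cup I)-2-\rho\sigma_x(E)-\xi=\sigma_x(J)-2+2r\sigma_x(E)-\xi.$$
If $2r\sigma_x(E)\ge\xi$, take $J'=J$. Otherwise $\rho\sigma_x(E)+\xi\le\xi/(2r)$, and we take $J'=J\cup I$. □

**Lemma 7.** *W.o.p., every string of level $v\ge v_0$ held by the climber has depth at most $v/\Lambda^2$.*

*Proof.* It suffices to treat one level $v$ and the first $n^3$ steps. Let $K=v/\Lambda^2$ and $m=\lceil\Lambda^{35}\rceil$.

Suppose a $v$-regular parent has a region $J$ of sum at most $-K/2$. By (2), $|J|>2L$, and removing fewer than $L$ positions from each end of $J$ leaves a sum of at most $-K/4$. This gives $L^2$ regions in which a tame mutation gains at least $rK/2-\nu\ge rK/4$. Such a gain therefore has probability at least $\Lambda^{-31}$. Consequently, w.o.p., any $m$ consecutive steps whose parents are $v$-regular and have depth at least $K/2$ contain at least $\Lambda^3$ such gains.

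Now suppose the climber holds a string of level $v$ and depth greater than $K$. The initial depth is at most $\nu$, and by Lemma 6 a step increases the depth by $O(\nu)$. Since $m\nu=o(K)$, at least $m$ steps have been made, and the last $m$ parents had depth at least $K/2$. They were $v$-regular by Lemma 5(a). These steps gained at least $\Lambda^3rK/4>2v$ in total, although the level stayed in $[-v,v]$. This is a contradiction. □

After landing, large gains are rejected, so this argument no longer applies. Instead, we show that mutations with gain zero repair deep regions.

**Lemma 8.** *Let $v_0\le d\le n$ and $K=d/\Lambda^2$. Let $x$ be $d$-regular with $\sigma(x)\ge0$, and let $J$ be a region with $\sigma_x(J)\le-K$. With probability at least $1/(d\Lambda^{36})$, the offspring satisfies*
$$\sigma(y)=\sigma(x)\quad\text{and}\quad\sigma_y(J)\ge\sigma_x(J)+rK/4.$$

*Proof.* For CHM2, first rotate the string so that $J$ is an interval. The part to the left or the part to the right of $J$ has sum at least $K/2$. By symmetry, assume it is the right part.

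Consider the path of prefix sums, shifted to have height 0 at the right end of $J$. It descends from height at least $K$ to 0 within $J$, and later rises to height at least $K/2$. Put
$$w=\lfloor\sqrt L\rfloor,\qquad m=\lfloor K/(5w)\rfloor=\Theta(\Lambda^{11/2}d/\sqrt n).$$
Note that $m\le d^2/n$. In the height range $[K/4,K/2]$, choose $m$ bands of width $w$ with integer endpoints and disjoint interiors.

For band $j$, there is an interval $D_j\subseteq J$ along which the path crosses the band downwards without leaving it. To the right of $J$, there is an interval $U_j$ along which it crosses upwards in the same way. All these intervals are disjoint, with $\sigma_x(D_j)=-w$ and $\sigma_x(U_j)=w$.

If $\lceil m/4\rceil$ of the $D_j$ were shorter than $L/m$, their union would have size at most $L$ and a sum of absolute value $\Omega(K)$, contrary to (2). The same holds for the $U_j$. So for at least $m/2$ bands, both intervals have length at least $L/m$. Hence at least $L^2/(2m)$ intervals $I$ start in some $D_j$ and end in the corresponding $U_j$.

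Each such $I$ has $|\sigma_x(I)|\le w$ and $\sigma_x(I\cap J)\le-K/4$. By (2), the latter implies $|I|>2L\ge w^2$. Lemma 1(b) then shows that mutating $I$ has gain zero with probability $\Omega(n^{-1/2})$. The total probability of these mutations is
$$\Omega\!\left(\frac{L^2}{m\,n^2\sqrt n}\right)=\Omega\!\left(\frac1{d\Lambda^{71/2}}\right).$$
Discarding those that are not tame costs $n^{-\omega(1)}$. Each remaining one raises the sum over $J$ by at least $rK/2-\nu\ge rK/4$. □

**Lemma 9.** *W.o.p., if a subproblem with target $d\ge v_0$ lands, its depth stays below $2d/\Lambda^2$ for the next $n^6$ steps.*

*Proof.* Let $x^0,x^1,\dots$ be the strings held from landing onwards. Put
$$K=d/\Lambda^2,\qquad\tau=\lceil d\Lambda^{37}\rceil,\qquad b=\lceil\Lambda^{16}\rceil,\qquad S=\Lambda^{54}d/\sqrt n.$$
W.o.p., the following hold during these $n^6$ steps.

1. $\Delta(x^0)\le K$, and all strings are $d$-regular. This follows from Lemmas 7 and 5.
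2. Any $b\tau$ or fewer consecutive steps contain at most $S$ accepted ones. Indeed, at most two levels are accepted. By Lemma 1(b), the acceptance probability is $O(n^{-1}\sum_{l=1}^nl^{-1/2})=O(n^{-1/2})$, and $b\tau/\sqrt n=O(S/\Lambda)$.
3. If a region has sum at most $-K$ in $\tau$ consecutive parents, one of these steps raises its sum in the held string by at least $rK/4$. By Lemma 8, a fixed region and starting time violate this, with all parents regular, with probability at most $e^{-\Lambda}$.

Suppose that $t\le n^6$ is the first time with $\Delta(x^t)\ge2K$. Choose a region $J_t$ with $\sigma_{x^t}(J_t)\le-2K$, and let $t_0=\max\{0,t-b\tau\}$. Going backwards, construct regions $J_t\subseteq J_{t-1}\subseteq\dots\subseteq J_{t_0}$. Use Lemma 6 at accepted steps, and keep the region at rejected steps.

The total growth is at most $n$. By property 2 and the Cauchy–Schwarz inequality, every $i\in[t_0..t]$ satisfies
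$$\sigma_{x^i}(J_i)\le-2K+2S+\frac1r\sqrt{\Lambda Sn}=-2K+o(K),$$
where the last step uses $d\ge\Lambda^{60}\sqrt n$. Property 1 now excludes $t_0=0$.

Split the time from $t_0$ to $t$ into $b$ stretches of $\tau$ steps. In one of them, the region grows by at most $n/b\le L$. Let $J$ be the smallest region of that stretch. Throughout the stretch, $J_i\setminus J$ is a union of at most two regions of total size at most $L$. So (2) gives $\sigma_{x^i}(J)\le-2K+o(K)$ there.

By property 3, some step from $x^{i-1}$ to $x^i$ in the stretch raises this sum by at least $rK/4$. Then $\sigma_{x^{i-1}}(J)<-2K$, which contradicts the choice of $t$. □

### The Levels of the Offspring

**Lemma 10.** *W.o.p., if a subproblem with target $d\ge v_0$ lands, the following holds from initialization until $n^6$ steps after landing. Every offspring $y$ of a parent of level $v$ satisfies*
$$|\sigma(y)|\le3\Lambda^5v_0\quad\text{if }v<v_0,$$
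$$(\rho-5/\Lambda^2)v\le\sigma(y)\le(1+5/\Lambda^2)v\quad\text{if }v\ge v_0.$$

*Proof.* By tameness, $\sigma(y)$ is within $\nu$ of $v-2r\sigma_x(I)$. In the first case, $v\ge-\nu$ and the parent is $v_0$-regular, so $|\sigma_x(I)|\le\Lambda^5v_0$.

In the second case, Lemmas 7 and 9 give $\Delta(x)\le2v/\Lambda^2$. The complement of $I$ consists of at most two regions, so $-\Delta(x)\le\sigma_x(I)\le v+2\Delta(x)$. The claim follows because $\nu\le v/\Lambda^2$. □

For later times, mixing gives much smaller failure probabilities.

**Lemma 11.** *Consider a subproblem with target $d$ that either started uniformly on its optimal strings or has been solved for at least $n^6$ steps. At any fixed such step, and for $u\ge0$, the offspring level is farther than $u+2$ from the interval between $\rho d$ and $d$ with probability at most $8e^{-u^2/(8n)}$.*

*Proof.* We first show that each optimal string is the parent with at most twice its uniform probability. This is clear if the optimal string is unique or the start is uniform.

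With one optimal level, each swap of two adjacent unequal bits is accepted and has probability at least $r^2/(2n^2)$. With two optimal levels, append a bit that makes the number of 1-bits constant. A swap involving this bit is a flip of the last original bit, so the same bound holds.

The exclusion process on a path of $k$ sites, with adjacent swaps at rate 1, has spectral gap $2(1-\cos(\pi/k))$ (see Caputo, Liggett, and Richthammer 2010). Comparing Dirichlet forms shows that our symmetric walk has second eigenvalue at most $1-\Omega(n^{-4})$. It stays in place with probability $\Omega(n^{-2})$, so its smallest eigenvalue is at least $-1+\Omega(n^{-2})$. After $n^6$ steps, all transition probabilities are therefore within $e^{-\Omega(n^2)}\le2^{-n}$ of uniform.

Now let $x$ be uniform on an optimal level $d'$, and fix $I$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding 1963). Thus $\sigma_x(I)$ is within $u/2$ of $d'|I|/n$, except with probability $2e^{-u^2/(8n)}$. By Lemma 1(a), $\sigma(y)$ is then within $u$ of $d'(1-2r|I|/n)$, except with the same probability. This value lies between $\rho d'$ and $d'$, and $|d'-d|\le2$. □

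## Analysis of Lower Bounds

We now show that a gap between targets forces a long expected runtime. Subproblems with targets beyond the gap must climb through it. They do so quickly, and the chance that they all miss one level is large compared with the chance of creating that level later.

**Lemma 12.** *Suppose that*
$$\Lambda^{70}\sqrt{Nn}\le h\le\frac n{N\Lambda^{15}}$$
*and that no target lies in $[(1-1/\Lambda)h,\ h']$, where $h'=(1+2/\Lambda)h/\rho$. Then the expected runtime is at least $\exp(h^2/(2n\Lambda^3))$.*

*Proof.* Let $W$ be the set of levels in $[h,(1+1/\Lambda)h]$, so that $|W|\ge h/(3\Lambda)$. Put $t^*=\lceil\exp(h^2/(n\Lambda^3))\rceil$ and $s=s(h')=O(\Lambda^4h^2/n)$. Note that $s\le n/\Lambda^4$.

For a subproblem with target above $h'$, the *ascent* consists of the steps until the climber with the same random choices has level at least $h'$. During these steps, both create the same offspring. For all other subproblems the ascent is empty.

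The *trace* of a subproblem lists its initial string and the offspring accepted by the climber during the ascent. A trace is *short* if it has at most $s$ accepted steps and each of their parents satisfies $a(x)\ge1/(33s\Lambda)$. By Lemma 5(b), each trace is short w.o.p.

*After the ascent.* Let $F_k$ be the event that subproblem $k$ has a short trace and that none of its first $t^*$ offspring after the ascent has a level in $W$. We claim that
$$\Pr(F_k)\ge\exp(-\Lambda^{121}).\tag{3}$$
For every target $d$, the interval between $\rho d$ and $d$ has distance at least $h/\Lambda$ from $W$. Take $u=h/(2\Lambda)$ in Lemma 11. Then $t^*$ steps covered by that lemma hit $W$ with probability at most
$$8t^*\exp(-h^2/(32n\Lambda^2))=n^{-\omega(1)}.$$

If $|d|<v_0$, the standard entropy bound for binomial coefficients shows that the initial string is optimal with probability at least $e^{-d^2/n}/(n+1)$. Conditional on this event, it is uniform on the optimal strings. This proves (3) in this case.

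If $d\ge v_0$, the subproblem lands with probability at least $1/(2n+2)$ by (1). Lemma 10 then covers the steps before Lemma 11 applies. By Lemma 10, parents of level at most $(1-1/\Lambda)h+2$ have offspring below $W$, and parents of level at least $h'$ have offspring above $W$. Every parent after the ascent is of one of these two kinds.

Lemma 10 also keeps all offspring above level $-h$. Exchanging 0-bits and 1-bits therefore settles the case $d\le-v_0$. In both cases $\Pr(F_k)\ge1/(2n+2)-n^{-\omega(1)}$, which proves (3).

*During the ascent.* Condition on all events $F_k$ and on all traces. The traces contain at most $N(s+1)=O(h/\Lambda^{11})$ strings. So the set $W'\subseteq W$ of levels that occur in no trace has size at least $h/(6\Lambda)$.

Each accepted step of an ascent is preceded by a batch of rejected offspring of the same parent $x$. Given the traces, these batches are independent of each other and of everything after the ascents. The law of a batch depends only on $x$.

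Let $q_j(x)$ be the probability that an offspring of $x$ is rejected by the climber and has level $j$. The batch avoids level $j$ with probability
$$\frac{a(x)}{a(x)+q_j(x)}\ge\exp\left(-\frac{q_j(x)}{a(x)}\right).$$
There are at most $Ns$ batches, and $\sum_jq_j(x)\le1$ for each of them. By averaging, some $j\in W'$, determined by the traces, satisfies
$$\sum_{\text{batches}}\frac{q_j(x)}{a(x)}\le\frac{Ns\cdot33s\Lambda}{|W'|}=O\!\left(\frac{N\Lambda^{10}h^3}{n^2}\right)=O\!\left(\frac{h^2}{n\Lambda^5}\right).$$

The events $F_k$ are independent, and $N\Lambda^{121}\le h^2/(n\Lambda^{19})$. Hence some level is still missing after $t^*$ generations with probability at least $\exp(-O(h^2/(n\Lambda^5)))$. Multiplying by $t^*$ proves the lemma. □

It remains to find a gap for a given set of weights.

**Theorem 2.** *There is an absolute constant $\kappa$ such that the following holds on COCZ for every constant $r\in(0,1/2)$ and all sufficiently large $n$.*

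*(a) For any $N$ weight vectors, Algorithm 1 with $T=1$ has expected runtime at least*
$$\exp\left(\frac{n(1-2r)^N}{\ln^\kappa n}\right).$$

*(b) For each $N\ge2$ there are $N$ weight vectors for which, with any $T$, the expected runtime is at most*
$$O(Nn^2\log(nN))\cdot\exp\big(O(n(1-2r)^N)\big).$$

*Proof.* (a) Take $\kappa=348$, so that $\ln^\kappa n=\Lambda^{174}$. If $n\rho^N<\Lambda^{174}$, the bound is below $e$ and holds trivially. Otherwise $N=O(\ln n)$. By symmetry, assume that at most $N/2$ targets are positive.

Put $h_1=n/\Lambda^{16}$ and consider $h\in[h_1\rho^{N/2}/e,\ h_1]$. On the logarithmic scale, this range has length $\frac N2\ln\frac1\rho+1$. A positive target violates the gap condition of Lemma 12 only on an interval of logarithmic length $\ln\frac1\rho+O(1/\Lambda)$. Since $N/\Lambda=o(1)$, some $h$ in the range satisfies the condition.

This $h$ is at most $n/(N\Lambda^{15})$, and
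$$\frac{h^2}n\ge\frac{n\rho^N}{e^2\Lambda^{32}}\ge N\Lambda^{140}.$$
Lemma 12 therefore applies and gives the lower bound $\exp(n\rho^N/(2e^2\Lambda^{35}))$.

(b) Let $k=\lfloor N/2\rfloor$. For $j\in[0..k-1]$, let $d_j$ be the smallest level that is at least $\rho^jn$. Use the weights
$$\left(\frac12\pm\frac{d_j}{2n},\ \frac12\mp\frac{d_j}{2n}\right),$$
whose unique optimal levels are $\pm d_j$. If $N$ is odd, add an arbitrary weight.

Given a level $h\ge0$, take the largest $j$ with $d_j\ge h$. If $j<k-1$, then $h>d_{j+1}\ge\rho d_j-2$. If $j=k-1$, then $\rho d_j\le\rho^kn+2$. So Lemma 4 applies with $u=\rho^kn+2$, and $u^2/n=O(n\rho^N+1)$. □

**Corollary 1.** *Let $r\in(0,1/2)$ be constant, $T=1$, and $N^*=\ln n/\ln\frac1{1-2r}$. With $\lceil N^*\rceil$ suitable weights, the expected runtime on COCZ is $O(n^2\log^2n)$. For a sufficiently large constant $C$, it is superpolynomial for every choice of at most $N^*-C\ln\ln n$ weights.*

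The same lemmas apply to the weights used by Huang and Zhou.

**Theorem 3.** *Let $r\in(0,1/2)$ and $\varepsilon>0$ be constant, $T=1$, and $1\le H\le n^{1/3-\varepsilon}$. With evenly distributed weights, the expected runtime on COCZ lies between $\exp(n/(H^2\ln^\kappa n))$ and $\exp(O(n/H^2))$.*

*Proof.* Each target is within 2 of some $n(2j-H)/H$. So its absolute value is at most 2 or at least $n/H-2$. The choice $h=n/((H+1)\Lambda^{15})$ satisfies all conditions of Lemma 12, which gives the lower bound.

For the upper bound, assign a level $h\ge0$ to the smallest $j$ with $n(2j-H)/H\ge h$. The optimal levels of that subproblem lie in $[h,\ h+2n/H+2]$. Apply Lemma 4 with $u=2n/H+2$. The polynomial prefactor is absorbed because $n/H^2\ge n^{1/3}$. □

The proof of Lemma 12 bounds the expectation through runs of small probability. For the smallest evenly distributed decomposition, almost every run is slow.

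**Theorem 4.** *Let $r\in(0,1/2)$ be constant and $T=1$, and let the weights be $(1,0)$ and $(0,1)$. There is a constant $c>0$ such that w.o.p. $\Omega(n^{2/3}/\ln^8n)$ points of the Pareto front of COCZ are still missing after $e^{cn}$ generations.*

*Proof.* Put $h=n^{2/3}/\Lambda^4$ and $s=s(3h/\rho)$. The first subproblem is the climber, which lands unless it starts at $1^n$. By Lemma 5(b) and a Chernoff bound, w.o.p. it exceeds level $3h/\rho$ within
$$\lceil66s^2\Lambda\rceil=O(\Lambda^9h^4/n^2)=O(h/\Lambda^3)$$
steps. These steps create only $o(h)$ of the $\Theta(h)$ levels in $[h,2h]$.

By Lemma 10, and by Lemma 11 with $u=\rho n/2$, w.o.p. all its later offspring up to generation $e^{cn}$ lie above $2h$. The mirrored lemmas keep all offspring of the second subproblem below $h$. □

## Conclusions

On COCZ, with a fixed ideal reference point and no solution exchange, the $O(n^2\log n)$ guarantee for constantly many subproblems extends to exactly the constant flip probabilities $r\ge1/2$. Below $1/2$, a solved subproblem covers distances from the center of the front only within a factor $1-2r$ of its own. Polynomial expected runtime then requires logarithmically many subproblems. Geometric spacing attains this number, whereas even spacing fails for every $N\le n^{1/3-\varepsilon}$.

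Our lower bounds are asymptotic and lose large polylogarithmic factors in the exponent. We leave open whether they persist under solution exchange or an adaptive reference point, and how many subproblems are needed if success with high probability replaces the expected runtime.

## References

Caputo, P.; Liggett, T. M.; and Richthammer, T. 2010. Proof of Aldous' spectral gap conjecture. *Journal of the American Mathematical Society* 23(3):831–851.

Corus, D.; Oliveto, P. S.; and Yazdani, D. 2025. Fast contiguous somatic hypermutations for single-objective optimisation and multi-objective optimisation via decomposition. In *AAAI'25*.

Dang, D.-C.; Opris, A.; and Sudholt, D. 2024. Crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. *Artificial Intelligence* 330:104098.

Doerr, B.; Elmoutassim, M.; Krejca, M. S.; and Mushiata Kibulu, G. 2026. Understanding the co-evolutionary solution exchange of the MOEA/D: Already the smallest communication radius gives the best-possible speed-up. arXiv:2610.35373.

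Doerr, B.; Krejca, M. S.; and Weeks, N. 2024. Proven runtime guarantees for how the MOEA/D computes the Pareto front from the subproblem solutions. In *PPSN'24*. arXiv:2405.01014.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Huang, Z., and Zhou, Y. 2020. Runtime analysis of somatic contiguous hypermutation operators in MOEA/D framework. In *AAAI'20*.

Jansen, T., and Zarges, C. 2011. Analyzing different variants of immune inspired somatic contiguous hypermutations. *Theoretical Computer Science* 412(6):517–533.

Keilson, J., and Gerber, H. 1971. Some results for discrete unimodality. *Journal of the American Statistical Association* 66(334):386–389.

Li, Y.-L.; Zhou, Y.-R.; Zhan, Z.-H.; and Zhang, J. 2016. A primary theoretical study on decomposition-based multiobjective evolutionary algorithms. *IEEE Transactions on Evolutionary Computation* 20(4):563–576.

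Pitman, J. 1997. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A* 77(2):279–303.

Tu, J.; Zheng, W.; and Doerr, B. 2026. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169.

Witt, C. 2006. Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions. *Evolutionary Computation* 14(1):65–86.

Zhang, D.; Zhong, Z.; Zheng, W.; and Doerr, B. 2026. Superior runtime guarantees for the MOEA/D multi-objective optimizer via weighted-sum decomposition. In *AAAI'26*.

Zhang, Q., and Li, H. 2007. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. *IEEE Transactions on Evolutionary Computation* 11(6):712–731.
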